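# The iteration complexity of equality saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equality saturation runs in iterations, each of which applies all matching rules to an E-graph and then restores congruence. We study how many iterations a finite rule set can take. Fix an encoding of binary words $\alpha$ as terms. A function $\tau$ with all values at least six is *exactly* the iteration count of some rule set if and only if "$\tau(\alpha)\le k$" is decidable in time $(|\alpha|+2)^{2^{O(k)}}$. The rules can be chosen so that these terms are the worst case among all E-graphs. Consequently, the worst-case count can be unbounded and yet grow as slowly as any computable rate. We also prove that it is undecidable whether one iteration saturates every term, and whether two iterations saturate every E-graph. No sound, recursively enumerable termination criterion accepts all rule sets of the latter kind. Finally, a one-rule example shows that weak term acyclicity, as defined by Suciu, Wang and Zhang, does not imply termination.

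## 1 Introduction

Equality saturation (EqSat) [13, 14] optimizes a program by collecting equivalent programs in an E-graph. Suciu, Wang and Zhang [12] gave it a fixpoint semantics. One *iteration* finds all matches of all rules, inserts the right-hand sides, and *rebuilds* the E-graph by congruence closure. They showed that termination is R.E.-complete on a given term, $\Pi_2$-complete on all terms, and undecidable on all E-graphs. They also proposed a syntactic condition, weak term acyclicity, to guarantee polynomially many iterations.

Implementations usually run EqSat under an iteration limit, so one would like to know how many iterations a rule set needs. The translations between EqSat and the chase in [12] suggest comparing iterations with the rounds of a breadth-first chase. Rebuilding makes this comparison unreliable.

**Example 1.** Run the rule $c\to d$ on the term $g(f^n(c),f^n(d))$. There is only one match, but rebuilding merges $f^i(c)$ with $f^i(d)$ for $i=0,\dots,n$ in turn. A single iteration therefore contains an arbitrarily long chain of inferences.

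**Questions about iterations.** Which functions occur as iteration counts? Can one decide whether a given iteration limit is always enough? Can a termination criterion at least recognize the rule sets that always finish almost immediately?

**Our contribution.** After the background in Section 2, we show in Section 3 that two iterations can assert chosen equations at every position of the input. Rebuilding can then run a machine for as many steps as the input is long.

Section 4 answers the first question. An iteration takes polynomial time, so $k$ iterations on an input of size $n$ can be simulated in time $n^{2^{O(k)}}$. For functions on binary words with all values at least six, this is the only restriction (Theorem 7). It follows that every nondecreasing $f(n)\ge6$ computable in time polynomial in $n$ is the exact worst-case count of some rule set over all E-graphs. Examples are $6+\log^*n$ and six plus the inverse Ackermann function. Among functions that are at least six and $\Omega(\log n)$, we characterize the worst-case counts completely.

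Section 5 answers the other two questions negatively. It is $\Pi_1$-complete whether $k$ iterations always suffice, for every $k\ge1$ on terms and every $k\ge2$ on E-graphs. The existence of such a $k$ is $\Sigma_2$-complete. Every sound R.E. termination criterion misses a rule set that saturates all E-graphs in two iterations. This limits any extension of the criterion in [12]. Section 6 shows that the criterion itself needs a correction.

The Skolem chase behaves differently on each of these points. Whether $k$ rounds always suffice is decidable [2], in 2ExpTime [1]. Boundedness is therefore R.E., although it is undecidable already for Datalog [3]. Termination on all instances is also R.E. [7]. Moreover, an atom first derived in round $k$ depends on only $2^{O(k)}$ input atoms, so the worst-case number of rounds is either bounded or $\Omega(\log n)$.

Several of our ingredients have precedents. Congruence closure can evaluate circuits [5], and instantiating axioms only at the terms of the input is the idea behind local theory extensions [11]. We neutralize malformed inputs in the manner of flooding [3] and emergency brakes [6]. We borrow from [12, Section 4.2] the use of one E-class, closed under a conjunction symbol, to form products. Our one-iteration construction adapts the arithmetic simulation of Gogacz and Marcinkowski [4].

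## 2 Background

### 2.1 E-graphs and iterations

We follow [12]. Signatures, term rewriting systems (TRSs) and input E-graphs are finite. An *E-graph* is a deterministic bottom-up tree automaton in which every state accepts, or *represents*, some term. Its states are *E-classes*. A transition $f(c_1,\dots,c_m)\to c$ is an *E-node* with *children* $c_i$ and *target* $c$. The size $|G|$ is the number of E-nodes. We identify a term with the E-graph having one E-class and one E-node per distinct subterm.

An E-graph is a *model* of $\mathcal R$ if, whenever a left-hand side with E-classes substituted for its variables reduces to an E-class, the right-hand side reduces to the same E-class. We write $G\sqsubseteq H$ if there is a homomorphism from $G$ to $H$. This is a partial order up to isomorphism [12, Lemma 12].

For every match, an iteration inserts transitions that spell the right-hand side, with fresh inner states and the matched E-class as root. A right-hand side that is a variable merges two E-classes instead. Rebuilding then repeatedly merges the targets of transitions with equal symbols and equal children. This operator is inflationary and monotone [12, Lemma 18], and it leaves models unchanged.

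Let $G_k$ be the result of $k$ iterations on $G=G_0$. Write $t\approx_k t'$ if one E-class of $G_k$ represents both terms. Define
$$
\mathrm{it}(\mathcal R,G)=\min\{k\mid G_k\text{ is a model of }\mathcal R\},\qquad
\mathrm{it}_{\mathcal R}(n)=\max_{|G|\le n}\mathrm{it}(\mathcal R,G),
$$
where $\min\emptyset=\infty$.

A *valuation* of an E-graph in an algebra assigns values to the E-classes so that every E-node is a true equation. Each represented term then has the value of its E-class. We use three consequences of the definitions.

- **(P1)** We have ${\approx_k}\subseteq{\approx_{k+1}}$. If $\ell\to r$ is a rule and $G_k$ represents a ground instance $\ell\theta$, then $\ell\theta\approx_{k+1}r\theta$.
- **(P2)** If $G_k$ represents $t$, and $t=t'$ follows by equational reasoning from ground equations in $\approx_k$, then $t\approx_k t'$.
- **(P3)** If $G_k$ has a valuation under which both sides of every match agree, then $G_{k+1}$ has a valuation. Indeed, the valuation extends to the inserted states, and only states of equal value are merged.

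Fix a constant $o$. The *collapse rules* of a pattern $p$ are the rules $p\to f(o,\dots,o)$, one for each symbol $f$, constants included. If $p$ matches in $G_k$, then $f(o,\dots,o)\approx_{k+1}o$ for every $f$. Hence $G_{k+1}$ is the E-graph $\mathbf 1$ whose only E-class represents all terms. It is a model of every TRS over the signature.

### 2.2 Two-stack machines

A *two-stack machine* has states $Q\ni q_0,q_H$ and a stack alphabet $\Gamma\ni\iota$. It starts in $q_0$ with empty stacks and reads one letter $a\in\{0,1,\#\}$ per step. Total functions $\delta_{a,0},\delta_{a,1},\delta_{a,2}$ map the state and the two top symbols to the next state and an action for each stack. The top of an empty stack is written $o$. An action is $\mathsf{pop}$, $\mathsf{stay}$, or a symbol to push, and popping an empty stack has no effect. A *configuration* consists of the state and the two stacks. These machines simulate Turing machines with polynomial overhead.

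## 3 Computing with congruence closure

### 3.1 Asserting equations along a word

Our TRSs are unsorted, but we design them with two sorts in mind, *word* and *data*. The *word symbols* are
$$
b:\text{data}\to\text{word},\qquad s_0,s_1:\text{word}\times\text{data}\to\text{word}.
$$
All other symbols return data, including $o$ and a distinguished symbol $\mathsf{go}$. A *word term* spelling $a_1\cdots a_n$ is a term $t_n$, where $t_0=b(z_0)$ and $t_i=s_{a_i}(t_{i-1},z_i)$ for arbitrary terms $z_i$.

An E-graph is *sorted* if its E-classes can be given sorts that agree with every E-node. A *clash* is a pattern $f(x_1,\dots,g(\bar y),\dots,x_m)$ with distinct variables in which $g$ returns the wrong sort for its position.

A rule can only equate something with the E-class it matched. To assert an arbitrary equation, we first create an E-node for it, called a *handle*, and then rewrite the handle to both sides.

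**Definition 2.** A *framed system* is given by four finite sets of equations and some extra rules. The sets are a nonempty $\mathcal E_b$ in a word variable $y$, nonempty $\mathcal E_0,\mathcal E_1$ in word variables $x,y$, and $\mathcal E_*$ in a fixed list of variables. Each side of an equation is a well-sorted, non-variable data pattern without word symbols or $\mathsf{go}$. Each equation $e$ of each set has a fresh symbol $h_e$, whose arguments are the variables of that set. The rules are:

- **(F1)** $b(z)\to b(h_e(b(z)))$ for $e\in\mathcal E_b$, and $s_a(x,z)\to s_a(x,h_e(x,s_a(x,z)))$ for $a\in\{0,1\}$ and $e\in\mathcal E_a$.
- **(F2)** $h_e(\bar x)\to\ell$ and $h_e(\bar x)\to r$ for each equation $e:\ell=r$.
- **(F3)** The collapse rules of every clash.
- The *extra rules*, each with $\mathsf{go}$ in its left-hand side. An extra rule is either a collapse rule, or a well-sorted rule whose right-hand side is not a variable, has no word symbols, and has handles only from $\mathcal E_*$.

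**Lemma 3.** *Run a framed system on an arbitrary E-graph $G$.*

1. *If $G$ represents a word term $t_n$ spelling $a_1\cdots a_n$, then $\mathcal E_b$ at $y=t_0$ and each $\mathcal E_{a_i}$ at $(x,y)=(t_{i-1},t_i)$ hold in $\approx_2$.*
2. *If $G_2\ne\mathbf 1$, then $G_0,G_1,G_2$ are sorted, and every word E-class of $G_1$ represents a word term that $G$ represents.*
3. *If the extra rules insert no handle in the second iteration, then $G_2$ satisfies (F1)–(F3). In particular, $G_2$ is a model if $G$ has no $\mathsf{go}$-node.*

For lower bounds we use two-sorted algebras in which the words are $\{0,1\}^*$, $b(z)=\varepsilon$, $s_a(x,z)=xa$, and $h_e$ denotes the left side of $e$. Such an algebra *fits* a framed system if:

- $\mathcal E_b$ holds at $y=\varepsilon$, and $\mathcal E_a$ holds whenever $y=xa$;
- $\mathcal E_*$ and the extra rules other than collapse rules are identities.

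**Lemma 4.** *Let $G$ be a well-sorted term without handles. If no extra collapse rule matches in $G_0,\dots,G_{k-1}$, then $G_k$ has a valuation in every fitting algebra.*

Both lemmas are proved in Appendix A.

### 3.2 Machine steps as equations

Fix a two-stack machine. We use the elements of $\Lambda=Q\sqcup\Gamma\sqcup\{\mathsf{pop},\mathsf{stay}\}$ as constants, together with symbols $\mathsf{top}$, $\mathsf{do}$ and $\delta_{a,i}$. A state is its own *code*. The code of a stack $\gamma_1\cdots\gamma_m$ is $\mathsf{do}(\gamma_1,\dots\mathsf{do}(\gamma_m,o)\dots)$.

In the *standard interpretation* the data are $\Lambda^*$. The constant $o$ is the empty string, and the other constants are one-letter strings. The symbol $\mathsf{top}$ returns the first letter, if any, $\mathsf{do}$ applies an action to a stack, and the $\delta_{a,i}$ are the transition functions. Unspecified values are arbitrary.

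For triples of patterns $\bar p=(p_0,p_1,p_2)$ and $\bar p'$, put $d_i=\delta_{a,i}(p_0,\mathsf{top}(p_1),\mathsf{top}(p_2))$. The set $\mathrm{Step}_a(\bar p,\bar p')$ contains, for $i=1,2$ and $\gamma\in\Gamma$,
$$
p_0'=d_0,\qquad p_i'=\mathsf{do}(d_i,p_i),\tag{1}
$$
$$
\mathsf{do}(\mathsf{stay},p_i)=p_i,\qquad \mathsf{top}(\mathsf{do}(\gamma,p_i))=\gamma,\qquad \mathsf{do}(\mathsf{pop},\mathsf{do}(\gamma,p_i))=p_i.\tag{2}
$$
It also contains $\mathsf{top}(o)=o$, $\mathsf{do}(\mathsf{pop},o)=o$, and the finite tables of the $\delta_{a,i}$ as ground equations. All these equations are true in the standard interpretation when $\bar p$ denotes a configuration and $\bar p'$ its successor on $a$.

**Lemma 5.** *For ground triples $\bar p^{\,0},\dots,\bar p^{\,m}$, the equations $\bar p^{\,0}=(q_0,o,o)$ and $\mathrm{Step}_{a_j}(\bar p^{\,j-1},\bar p^{\,j})$, $1\le j\le m$, imply that each $\bar p^{\,j}$ equals the code of the configuration after reading $a_1\cdots a_j$.*

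*Proof.* We use induction on $j$. If a stack holds $\gamma w$ at time $j<m$, then it held $w$ at some earlier time. Equations (2) for that time evaluate its top and its pop. For an empty stack the ground equations do so. The tables now evaluate the $d_i$, and (1) gives the next configuration: a push yields a code directly, a pop has just been evaluated, and a stay is covered by (2) at time $j$. ∎

We store configurations in three symbols $\bar X=(X_0,X_1,X_2)$ from words to data. A framed system *contains the machine* if $\mathcal E_b$ contains $\bar X(y)=(q_0,o,o)$ and each $\mathcal E_a$ contains $\mathrm{Step}_a(\bar X(x),\bar X(y))$. We interpret $\bar X(\alpha)$ as the configuration after reading $\alpha$.

## 4 The iteration counts of equality saturation

For $\alpha\in\{0,1\}^*$, let $\langle\alpha\rangle=\mathsf{go}(t)$, where $t$ is the word term spelling $\alpha$ with every $z_i=o$. Its size is $|\alpha|+3$. The following is a variant of the classical notion of honesty [8], in which the time to compute a function is bounded in terms of its value.

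**Definition 6.** A function $\tau:\{0,1\}^*\to\mathbb N\cup\{\infty\}$ is *honest* if, for some constant $c$, one can decide "$\tau(\alpha)\le k$" for given $\alpha$ and $k\ge1$ in time $(|\alpha|+2)^{2^{ck}}$.

**Theorem 7 (Iteration counts).** *For $\tau:\{0,1\}^*\to\{6,7,\dots\}\cup\{\infty\}$, the following are equivalent:*

1. *Some TRS $\mathcal R$ has $\mathrm{it}(\mathcal R,\langle\alpha\rangle)=\tau(\alpha)$ for all $\alpha$.*
2. *The function $\tau$ is honest.*

*Moreover, for honest $\tau$ one can choose $\mathcal R$ so that also $\mathrm{it}_{\mathcal R}(n)=\max_{|\alpha|\le n-3}\tau(\alpha)$ for all $n\ge3$.*

The system for an honest $\tau$ keeps a supply of numerals, whose size is raised to a fixed power in each iteration. Rebuilding runs a machine along these numerals to compute $\tau(\alpha)$. A separate counter advances once per iteration, and the E-graph collapses when the counter meets the machine's output.

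Choose a two-stack machine that, on input $\alpha\#\#\cdots$, stores $\alpha$ and tests "$\tau(\alpha)\le k$" for $k=6,7,\dots$. On success it leaves exactly $\iota^{\tau(\alpha)}$ on its first stack, enters $q_H$ for the first time, and idles. Since $k\le6(k-5)$ for $k\ge6$, there is an integer $C\ge1$ such that, for finite $\tau(\alpha)$, this happens after at most
$$
(|\alpha|+2)^{2^{C(\tau(\alpha)-5)}}\tag{3}
$$
letters $\#$.

Write $S(p)=\mathsf{do}(\iota,p)$ and $\underline m=S^m(o)$. Below, $x,y$ are word variables and $u,v,w,u_i$ are data variables. The framed system $\mathcal R$ contains the machine and has these further equations:

- In $\mathcal E_b$: $\mathsf{len}(y)=\underline2$.
- In $\mathcal E_0$ and $\mathcal E_1$: $\mathsf{len}(y)=S(\mathsf{len}(x))$ and $\mathsf{num}(\mathsf{len}(y))=\mathsf{num}(o)$.
- In $\mathcal E_*$, with variables $x,u,v,w$:
$$
A(o,v,o)=o,\qquad A(u,v,S(w))=S(A(u,v,w)),\qquad A(S(u),v,o)=A(u,v,v),\tag{4}
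$$
$$
\bar Y(x,o)=\bar X(x),\qquad \mathrm{Step}_\#(\bar Y(x,u),\bar Y(x,S(u))).\tag{5}
$$

Thus $A$ computes $uv+w$, and $\bar Y$ continues the run beyond the input. Let $A_h$ be the complete ternary pattern of height $h$ built from $A$, and let the binary symbol $\wedge$ associate to the right. The extra rules are:

- **(R1)** $\mathsf{go}(x)\to r$ for each $r$ among $\mathsf{go}(x)\wedge\mathsf{go}(x)$, $\mathsf{num}(\underline0)$, $\mathsf{num}(\underline1)$, $\mathsf{num}(\underline2)$ and $\mathsf{tick}(q_H,\underline2)$.
- **(R2)** $\mathsf{go}(x)\wedge\mathsf{tick}(v,w)\to\mathsf{tick}(v,S(w))$.
- **(R3)** $\mathsf{go}(x)\wedge\mathsf{num}(u_1)\wedge\dots\wedge\mathsf{num}(u_{3^h})\to\mathsf{num}(A_h(u_1,\dots,u_{3^h}))$ for $1\le h\le C$.
- **(R4)** $\mathsf{go}(x)\wedge\mathsf{num}(u)\wedge\mathsf{num}(v)\wedge\mathsf{num}(w)\to\mathsf{keep}(h_e(x,u,v,w))$ for $e\in\mathcal E_*$.
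- **(R5)** The collapse rules of $\mathsf{go}(x)\wedge\mathsf{tick}(Y_0(x,u),Y_1(x,u))$.

Appendix B verifies this construction and proves Theorem 7.

**Corollary 8 (Worst-case counts).** *Let $f:\{3,4,\dots\}\to\{6,7,\dots\}$ be nondecreasing. If "$f(n)\le k$" is decidable in time $n^{2^{O(k)}}$, then some TRS has $\mathrm{it}_{\mathcal R}(n)=f(n)$ for all $n\ge3$. If $f(n)=\Omega(\log n)$, the converse holds as well.*

*Proof.* Apply Theorem 7 to $\tau(\alpha)=f(|\alpha|+3)$. For the converse, fix a rational $\epsilon>0$ with $f(n)\ge\epsilon\log n$ for all $n$. If $k<\epsilon\log n$, answer no. Otherwise $n\le2^{O(k)}$, so there is time to run $k$ iterations on each of the $n^{O(n)}$ E-graphs of size at most $n$. ∎

**Corollary 9 (No gap).** *For every computable, nondecreasing and unbounded $g\ge6$, there is a TRS such that $\mathrm{it}_{\mathcal R}$ is unbounded and $\mathrm{it}_{\mathcal R}(n)\le g(n)$ for all $n\ge3$.*

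*Proof.* Compute $g(3),\dots,g(n)$ in order, stopping after $n$ steps in total. Let $f(n)$ be the last value obtained, or $6$ if there is none. Then $f\le g$ is nondecreasing, unbounded and computable in time polynomial in $n$. Apply Corollary 8. ∎

## 5 The boundedness theorems of equality saturation

We now turn to fixed iteration limits, including those below six.

**Theorem 10 (Two iterations or divergence).** *From a Turing machine $M$ one can compute a TRS $\mathcal R_M$ such that:*

- *if $M$ does not halt on the empty input, two iterations saturate every E-graph;*
- *if $M$ halts on the empty input, EqSat diverges on some term.*

Take a two-stack machine that ignores its input letters, simulates $M$, and enters $q_H$ exactly when $M$ halts. The framed system $\mathcal R_M$ contains this machine and has no other equations. Here $\mathsf{go}$ takes one word argument and two data arguments. Writing $\pi=\mathsf{go}(x,v,z)$, the extra rules are
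$$
\pi\to\mathsf{go}(x,q,\pi)\quad(q\in Q\setminus\{q_H\}),\qquad\quad
\pi\to N\big(X_0(x),\mathsf{go}(x,X_0(x),\pi)\big).\tag{6}
$$
The second rule creates a new $\mathsf{go}$-node from each old one. If the machine is still running after reading $x$, rebuilding identifies the new node with one made by the first rule. The proof is in Appendix C.1.

**Corollary 11.** *Let $\mathcal C$ be an R.E. set of TRSs, for each of which EqSat terminates on all terms. Then some TRS outside $\mathcal C$ saturates every E-graph in two iterations.*

*Proof.* Otherwise $\mathcal R_M\in\mathcal C$ exactly when $M$ does not halt, so non-halting would be R.E. ∎

**Theorem 12 ($k$-boundedness).** *For every fixed $k\ge2$, the following problem is $\Pi_1$-complete:*

- *Instance: a TRS $\mathcal R$.*
- *Question: do $k$ iterations saturate every E-graph?*

*With "every term" in place of "every E-graph", it is $\Pi_1$-complete for every fixed $k\ge1$.*

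Membership holds because each input can be tested, and Theorem 10 gives hardness of both versions for $k\ge2$. With a single iteration there is no time to create handles. Appendix C.2 treats this case by a separate construction that stores the computation in the E-classes of the input.

**Theorem 13 (Boundedness).** *The following problem is $\Sigma_2$-complete, and it remains hard for systems promised to satisfy $\mathrm{it}_{\mathcal R}(n)\le n+6$:*

- *Instance: a TRS $\mathcal R$.*
- *Question: is there a $k$ such that $k$ iterations saturate every E-graph?*

*Proof.* The question has the form $\exists k\,\forall G$ followed by a decidable condition. For hardness we reduce from the $\Sigma_2$-complete problem of whether a program enumerates a finite set [10]. Let $f(n)$ be six plus the number of distinct elements enumerated within $n$ steps. It is computable in time polynomial in $n$ and the program's length. Hence the constant $C$, and the system of Corollary 8, can be computed from the program. Finally, $f$ is bounded exactly when the set is finite. ∎

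## 6 Weak term acyclicity does not imply termination

We recall the criterion from the appendix of the arXiv version of [12]. Its graph has a vertex $(f,i)$ for each argument position. A rule contributes two kinds of edges.

- *Ordinary* edges lead from the left-hand positions of each variable to its right-hand positions.
- Let $p$ be a proper, non-variable sub-pattern of the right-hand side that does not occur in the left-hand side. *Special* edges lead from the right-hand positions of the variables of $p$ to the positions of $p$.

A TRS is *weakly term acyclic* if no cycle contains a special edge. It is claimed in [12] that EqSat then converges in polynomially many iterations.

**Example 14.** Consider the single rule
$$
h(f(x))\to h(f(f(x))).
$$
The variable gives an ordinary loop at $(f,1)$. The sub-pattern $f(f(x))$ gives a special edge from $(f,1)$ to $(h,1)$. The sub-pattern $f(x)$ occurs on the left and gives no edge. No edge leaves $(h,1)$, so the rule is weakly term acyclic.

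Starting from $h(f(a))$, the E-graph $G_k$ represents $f^{k+1}(a)$. Interpret $a$ as $0$, $f$ as the successor, and $h$ as the constant $0$. By (P3), the terms $f^i(a)$ lie in distinct E-classes. Hence EqSat diverges.

The graph misses the move of the E-class of $f(x)$ from position $(h,1)$ to position $(f,1)$. Any sound, decidable correction of the criterion is subject to Corollary 11.

## 7 Conclusion

From six iterations on, the cost of simulating EqSat is the only constraint on its iteration counts over encoded words. Even the smallest positive iteration limit on terms cannot be checked, and no sound R.E. termination criterion covers all two-iteration systems.

We leave open whether it is decidable that *one* iteration saturates every *E-graph*. Below logarithmic growth, Corollary 8 gives only a sufficient condition for worst-case counts. Our constructions in Sections 4 and 5 also use symbols of arity greater than one, so they do not settle these questions for string rewriting systems.

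## A Proofs for framed systems

### A.1 Proof for Lemma 3

(1) By (F1) and (P1), $G_1$ represents $h_e(t_0)$ for $e\in\mathcal E_b$ and $h_e(t_{i-1},t_i)$ for $e\in\mathcal E_{a_i}$. By (F2), both sides of each instance are $\approx_2$-equivalent to its handle.

(2) Since $G_2\ne\mathbf 1$, no collapse rule matches in $G_0$ or $G_1$. A *word node* is an E-node labelled by a word symbol. Its *outline* consists of its symbol, its word child if it has one, and its target.

In the first two iterations, only (F1) inserts word nodes. At a node $s_a(c,d)\to c'$ it inserts a copy, which rebuilding merges with the original, and a node $s_a(c,d')\to c'$. The case of $b$ is the same. Therefore:

> $(*)$ Every word node of $G_1$ or $G_2$ has the outline of the image of a word node of $G$.

The sets $\mathcal E_b,\mathcal E_0,\mathcal E_1$ are nonempty, so the first iteration makes the target of every word node of $G$ a child of a handle. Suppose an E-class of $G_1$ were the target of symbols of both result sorts. By $(*)$ it would be a child of some E-node, and one of the two symbols would form a clash with that node.

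Each E-class of $G_1$ thus has a single result sort. Since no clash matches, $G_1$ is sorted. The sorts pull back to $G$ along the homomorphism $G\to G_1$. They pass to $G_2$ because the applied rules are well-sorted and rebuilding only merges targets of equal symbols. The last claim follows from $(*)$, since the word E-classes of a sorted E-graph represent only word terms.

(3) We may assume $G_2\ne\mathbf 1$. By part 2, no clash matches in $G_2$. Whether (F1) holds at a word node depends only on its outline, so by $(*)$ it holds throughout $G_1$ and $G_2$.

Since $G_1$ already satisfies (F1), every handle inserted in the second iteration is merged with an existing one. Every handle node of $G_2$ is therefore the image of one in $G_1$, where (F2) has been applied.

If $G$ has no $\mathsf{go}$-node, then neither do $G_1$ and $G_2$, so no extra rule matches. ∎

### A.2 Proof for Lemma 4

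We use induction on $k$, with the additional claim that at every node labelled $h_e$, the equation $e$ holds for the values of the children. The case $k=0$ is immediate.

An E-graph with a valuation in a two-sorted algebra is sorted, so no clash matches. The rules (F1) are identities, because word symbols ignore their data argument. The matches of (F2) are true by the additional claim. The extra rules that match are identities by assumption. Hence (P3) applies.

A new handle comes either from (F1), with arguments $\varepsilon$ or $(x,xa)$, or from $\mathcal E_*$. In both cases its equation holds. ∎

## B Proof for Theorem 7

**Necessity.** For fixed $\mathcal R$, an iteration has polynomially many matches, and rebuilding takes polynomial time. Hence $|G_{k+1}|+2\le(|G_k|+2)^d$ for a constant $d$. Computing $G_k$ and checking whether it is a model takes time $(|G|+2)^{2^{O(k)}}$.

Now let $\tau$ be honest, and let $\mathcal R$ be the system of Section 4.

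**Lemma 15.** *Suppose $G$ represents $\mathsf{go}(t)$ for a word term $t$ spelling $\alpha$. If $m=\tau(\alpha)$ is finite, then $G_m=\mathbf 1$.*

*Proof.* Let $n=|\alpha|$, let $t_0,\dots,t_n=t$ be as in Section 3.1, and put $\top=\mathsf{go}(t)$. By (R1), $\top\wedge\top\approx_1\top$. So for $k\ge1$, $G_k$ represents every conjunction of terms that are $\approx_k$-equivalent to $\top$. By (R1) and (R2), whether or not $m$ is finite,
$$
\mathsf{tick}(q_H,\underline{k+1})\approx_k\top\qquad(k\ge1).\tag{7}
$$

Call a term $p$ *listed* in $G_k$ if $\mathsf{num}(p)\approx_k\top$. Define
$$
W_0=\{\underline0,\dots,\underline{n+2}\},\qquad W_{h+1}=\{A(p,p',p'')\mid p,p',p''\in W_h\}.
$$
By (R1) and Lemma 3(1), all of $W_0$ is listed in $G_2$. By (R3), $W_h$ is listed in $G_k$ whenever $h\le C(k-2)$.

Put $H=C(m-5)$. Then $W_0,\dots,W_H$ are listed in $G_{m-3}$. By (R4), the corresponding handles are represented in $G_{m-2}$. Writing $\approx$ for $\approx_{m-1}$, we conclude that $\mathcal E_*$ holds in $\approx$ at $x=t$ and all $u,v,w\in W_0\cup\dots\cup W_H$.

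Let $n_h=(n+2)^{2^h}$. We claim that for $h\le H$, every numeral up to $n_h$ is equivalent to a term of $W_h$. This is clear for $h=0$. Suppose it holds for some $h<H$. By (P2), equations (4) hold at all numerals up to $n_h$. Lexicographic induction on $(i,l)$ then gives
$$
A(\underline i,\underline j,\underline l)\approx\underline{ij+l}\qquad(i,j,l\le n_h).
$$
Here the first equation of (4) handles $(0,0)$, the second handles $(i,l+1)$, and the third reduces $(i+1,0)$ to $(i,j)$. Every number up to $n_{h+1}=n_h^2$ has the form $i\,n_h+l$ with $i,l\le n_h$. This proves the claim.

Consequently (5) holds at all numerals $u$ up to $n_H$. Apply Lemma 5 and (P2) to the sequence
$$
\bar X(t_0),\ \dots,\ \bar X(t_n)\approx\bar Y(t,\underline0),\ \bar Y(t,\underline1),\ \dots,\ \bar Y(t,\underline{n_H}).
$$
The number $n_H$ is the time bound (3). Hence $Y_0(t,\underline{n_H})\approx q_H$ and $Y_1(t,\underline{n_H})\approx\underline m$. By (7), $\mathsf{tick}(q_H,\underline m)\approx\top$. So the pattern of (R5) matches in $G_{m-1}$, and $G_m=\mathbf 1$. ∎

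**Upper bound.** Let $G$ be arbitrary. If $G$ has no $\mathsf{go}$-node or is not sorted, two iterations suffice by Lemma 3.

Otherwise, take a $\mathsf{go}$-node. Among the word terms represented by its child, choose one that spells a shortest word $\alpha$. Its subterms $t_0,\dots,t_{|\alpha|}$ lie in distinct E-classes, since a repetition could be cut out by (P2). Thus $G$ has at least $|\alpha|+1$ word nodes, a $\mathsf{go}$-node and a constant, so $|\alpha|\le|G|-3$. By Lemma 15, $\mathrm{it}(\mathcal R,G)\le\tau(\alpha)$.

**Lower bound.** Extend the standard interpretation by
$$
\mathsf{len}(x)=\iota^{|x|+2},\qquad A(u,v,w)=\iota^{|u||v|+|w|}.
$$
Let $\bar Y(x,u)$ be the configuration after reading $x\#^{|u|}$. Let $\mathsf{go}$, $\wedge$, $\mathsf{num}$, $\mathsf{tick}$ and $\mathsf{keep}$ be constant, all with the same value. This algebra fits $\mathcal R$.

Let $G=\langle\alpha\rangle$ and $m=\tau(\alpha)\le\infty$. We show by induction that, for $k<m$, $G_k$ has a valuation in which:

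- the child of every $\mathsf{go}$-node has value $\alpha$;
- the children of every $\mathsf{tick}$-node have values $q_H$ and $\iota^j$, for some $j\le k+1$.

This holds for $k=0$. Suppose it holds up to $k$, and $k+1<m$. A match of (R5) in one of $G_0,\dots,G_k$ would mean that the machine, on input $\alpha\#\#\cdots$, reaches $q_H$ with $\iota^j$ on its first stack for some $j<m$. That is impossible, so Lemma 4 gives a valuation of $G_{k+1}$. The two properties persist, because only (R1) and (R2) insert $\mathsf{go}$-nodes or $\mathsf{tick}$-nodes.

For $k<m$, it follows that $G_k$ does not represent $\mathsf{tick}(q_H,\underline{k+2})$. By (7), $G_{k+1}$ does. So $G_k$ is not a model. Together with Lemma 15, this gives $\mathrm{it}(\mathcal R,\langle\alpha\rangle)=\tau(\alpha)$. The formula for $\mathrm{it}_{\mathcal R}(n)$ follows from the upper bound. ∎

## C Proofs for the boundedness theorems

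### C.1 Proof for Theorem 10

Suppose $M$ does not halt. Let $G$ be any E-graph; we may assume $G_2\ne\mathbf 1$. By Lemma 3(3), it remains to check that $G_2$ satisfies (6).

Whether (6) holds at a $\mathsf{go}$-node depends only on its first child and its target. It holds at the image of every $\mathsf{go}$-node of $G_1$. It therefore suffices to show that each $\mathsf{go}$-node inserted in the second iteration ends up with the same first child and target as the node that was matched.

Let the matched node be $\mathsf{go}(c,v,z)\to y$. By Lemma 3(2), $c$ represents a word term $t$ that $G$ represents. By Lemmas 3(1) and 5, $X_0(t)\approx_2q$ for some state $q\ne q_H$. The inserted $\mathsf{go}$-nodes are of three kinds:

- Copies of the matched node are merged with it.
- The nodes $\mathsf{go}(c,q',y)\to y$, for $q'\ne q_H$, already have the required form.
- The node $\mathsf{go}(c,X_0(c),y)\to y'$ acquires the same children as $\mathsf{go}(c,q,y)\to y$, so $y'$ is merged with $y$.

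Thus $G_2$ is a model.

Now suppose $M$ halts. Extend the standard interpretation as follows. If $v=q_H$, then $\mathsf{go}(x,v,z)=\iota z$, and $N(v,z)$ is $z$ without its first letter. If $v\ne q_H$, both return $z$. The rules (6) are identities, so this algebra fits $\mathcal R_M$.

Let $t$ be a word term, with all $z_i=o$, after which the machine is in state $q_H$. Put
$$
p_0=\mathsf{go}(t,o,o),\qquad p_{j+1}=\mathsf{go}(t,X_0(t),p_j).
$$
For $G=p_0$, the E-graph $G_j$ represents $p_j$, whose value is $\iota^j$. By Lemma 4, these terms lie in distinct E-classes. The number of E-classes is unbounded, so EqSat diverges. ∎

### C.2 Proof for Theorem 12: one iteration on terms

From a Turing machine $M$, compute a two-counter machine [9] that starts with zero counters and simulates $M$ while counting its steps. It halts if $M$ halts, and otherwise its counters are unbounded. We construct a TRS for which one iteration saturates every term exactly when $M$ does not halt.

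**Clauses.** Encode counter values $i,l$ by $2^i3^l$, and use a unary predicate on $\mathbb N$ for each state. Start from the fact $\mathsf{Init}(0)$ and take the following clauses, where $j\in\{2,3\}$ names a counter:

- $\mathsf{Init}(x)\Rightarrow q_0(x+1)$.
- For an increment leading from $q$ to $q'$: $q(x)\Rightarrow q'(jx)$.
- For a decrement leading from $q$ to $q'$, with exit $q''$ on zero: $q(jx)\Rightarrow q'(x)$, and for $0<r<j$, both $q(jx+r)\Rightarrow P_{q,r}(x)$ and $P_{q,r}(x)\Rightarrow q''(jx+r)$.
- $P(x)\Rightarrow\mathsf{Low}(x)$ when $P$ is a state or $\mathsf{Init}$, and $\mathsf{Low}(x+1)\Rightarrow\mathsf{Low}(x)$.
- $\mathsf{Low}(x)\Rightarrow\mathsf{Acc}(3x+r)$ for $r=0,1,2$.

If $M$ halts, only finitely many facts are derivable. Otherwise every $\mathsf{Acc}(n)$ is derivable *using only numbers up to $n$*. For $n=0$ this follows from $\mathsf{Init}(0)$. For $n\ge1$, let $m$ be the code just before the run first exceeds $n$. Then $m\le n<3m$, which gives $\mathsf{Low}(\lfloor n/3\rfloor)$ and hence $\mathsf{Acc}(n)$.

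**Rules.** We use a binary symbol, called a *label*, for each predicate and for each of $\mathsf{up}$, $\mathsf{dn}$, $\mathsf{mul}_j$, $\mathsf{div}_j$, where $j=1,2,3$. Sequences of labels are applied from left to right. Write $F=\mathsf{mul}_j\,\mathsf{up}^r$ and $F^-=\mathsf{dn}^r\,\mathsf{div}_j$. The *loops* are the sequences
$$
\mathsf{up}\;\mathsf{dn},\qquad \mathsf{mul}_j\;\mathsf{div}_j,\qquad \mathsf{dn}^j\;\mathsf{div}_j\;\mathsf{up}\;\mathsf{mul}_j,\tag{8}
$$
together with

- $F\,P'\,F^-\,P$ for each clause $P'(jx+r)\Rightarrow P(x)$;
- $F^-\,P'\,F\,P$ for each clause $P'(x)\Rightarrow P(jx+r)$.

Every clause has one of these two forms. For a loop $L=\lambda_1\cdots\lambda_m$, put
$$
L(x)=\lambda_m(\dots\lambda_1(x,c_{L,1})\dots,c_{L,m}),\qquad \sigma(x)=\mathsf{up}(x,c).
$$
Here $c$ and the $c_{L,i}$ are distinct constants, called *flags*. The signature consists of the labels, the flags, $o$, and a unary $\mathsf{go}$. In this subsection, $\underline i$ denotes $\sigma^i(o)$.

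The *tidy* terms are generated by $t::=o\mid\sigma(t)\mid L(t)$. A term is *legal* if it is a subterm of $\mathsf{go}(t)$ for some tidy $t$. Every legal term is an instance of exactly one *head*: a constant, $\mathsf{go}(x)$, or $\lambda(x,c')$ for a label $\lambda$ and a flag $c'$. If the children of a term are legal, then its legality depends only on its root symbol and their heads.

Call $f(p_1,\dots,p_m)$ *forbidden* if the $p_i$ are heads with distinct variables and the pattern has no legal instance. These finitely many patterns can be read off the loops. A minimal illegal subterm of an illegal term is an instance of one of them.

The TRS consists of the collapse rules of all forbidden patterns and, for all loops $L$, all $j$ and all symbols $f$,
$$
o\to L(o),\qquad\sigma(x)\to L(\sigma(x)),\qquad L(x)\to x,\tag{9}
$$
$$
\mathsf{go}(x)\to\mathsf{mul}_j(o,o),\qquad\mathsf{go}(x)\to\mathsf{Init}(o,o),\qquad\mathsf{go}(x)\to f(\rho,\dots,\rho),\tag{10}
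$$
where $\rho=\mathsf{go}(\mathsf{Acc}(x,o))$.

**Illegal terms and terms without $\mathsf{go}$.** An illegal input collapses in one iteration. A flag matches no rule.

Any other legal term $G$ without $\mathsf{go}$ is a tidy term with a possibly empty part of a loop applied to it. Let $n$ be its number of $\sigma$-steps. The last rule of (9) removes all complete loops, so $G_1$ represents $\underline0,\dots,\underline n$. The first two rules give
$$
L(\underline i)\approx_1\underline i\qquad\text{for all loops }L\text{ and all }i\le n.\tag{11}
$$

Let $K_n$ be the E-graph of $\underline n$ with one E-class for each flag and a separate cycle spelling each $L$ attached at each $\underline i$. It satisfies (9) and represents only legal terms without $\mathsf{go}$, so it is a model. Since $G\sqsubseteq K_n$, monotonicity gives $G_1\sqsubseteq K_n$. By (11), $K_n\sqsubseteq G_1$. Hence $G_1$ is isomorphic to $K_n$ and is a model.

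**The remaining terms, when $M$ does not halt.** Let $G=\mathsf{go}(t)$, where $t$ is tidy and has $n$ $\sigma$-steps. As before, $t\approx_1\underline n$ and (11) holds. The last rule of (10), for constants $f$, merges all flags with $o$ and $\mathsf{go}(\underline n)$. We may therefore drop the second argument of each label.

Now $\mathsf{up}(\underline i)\approx_1\underline{i+1}$ for $i<n$, and the first loop of (8) gives $\mathsf{dn}(\underline{i+1})\approx_1\underline i$. By induction on $i$,
$$
\mathsf{mul}_j(\underline i)\approx_1\underline{ji},\qquad\mathsf{div}_j(\underline{ji})\approx_1\underline i\qquad(ji\le n).
$$
Indeed, (10) gives the first equation for $i=0$. The second loop of (8) at $\underline i$ derives the second equation from the first. The third loop at $\underline{j(i+1)}$ then gives the first equation for $i+1$.

Say that $P(i)$ *holds* if $P(\underline i)\approx_1\underline i$. By (10), $\mathsf{Init}(0)$ holds. By the remaining loops, the facts that hold are closed under all clause instances whose numbers are at most $n$. So $\mathsf{Acc}(n)$ holds, and the instance of $\rho$ is equivalent to $\mathsf{go}(\underline n)\approx_1o$. The last rule of (10) now gives $f(o,\dots,o)\approx_1o$ for every $f$. Thus $G_1=\mathbf 1$.

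**A counterexample, when $M$ halts.** Choose $n\ge1$ such that $\mathsf{Acc}(n)$ is not derivable, and let $G=\mathsf{go}(\underline n)$. Define an algebra on $(\mathbb Q\times\{0,1\})\cup\{*\}$ as follows:

- Every constant is $(0,0)$, and labels ignore their second argument.
- The labels $\mathsf{up},\mathsf{dn},\mathsf{mul}_j,\mathsf{div}_j$ map the first coordinate $x$ to $x+1$, $x-1$, $jx$, $x/j$ respectively, and keep the second coordinate.
- A predicate $P$ maps $(x,1)$ to $(x,0)$. It fixes $(x,0)$ if $P(x)$ is derivable, and maps it to $(x,1)$ otherwise.
- The symbol $\mathsf{go}$ maps $(x,0)$ to $(0,0)$ and $(x,1)$ to $*$.
- Every non-constant symbol maps $*$ to $(0,0)$.

Every loop fixes $(i,0)$ for $i\in\mathbb N$. For (8) this is arithmetic. For the loop of a clause, either the premise is derivable, and then so is the conclusion, or $P'$ sets the second coordinate to $1$ and $P$ resets it.

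At $x=\underline n$ the pattern $\rho$ has value $*$, so the matches of (10) are true as well. No forbidden pattern matches the legal term $G$. By (P3), $G_1$ has a valuation, so $\underline0\not\approx_1\underline1$ and $G_1\ne\mathbf 1$.

However, $G_1$ represents an illegal term, namely the instance of $\mathsf{go}(\rho)$. Hence $G_2=\mathbf 1$, and $G_1$ is not a model. ∎
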